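\documentclass{article}
\usepackage{amsmath,amssymb}
\def\vep{\varepsilon}
\def\R{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]

\title{\bf Reduced-order observers for robotic manipulators:\\ the speed bound depends on the coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced-order velocity observer of Cristofaro and De Luca needs either a bound on the joint speed or a gain that is switched as the speed grows. This paper asks whether that need comes from the robot or from the coordinates in which the observer is written. We assume revolute joints, an exact model, noise-free positions and unrestricted known torques. For the planar two-link arm in joint coordinates, with nonconstant inertia, the gain must grow linearly with the speed. In isothermal coordinates, every two-joint manipulator admits a fixed gain giving exponential convergence along each motion from almost every initial estimate, and from every initial estimate once a positive scalar state is added. With $n\ge3$ joints and a generic inertia matrix, no smooth coordinates remove the bound. Nevertheless, for every inertia matrix, coordinates adapted to the bound $v_{\max}$ lower the gain needed on a given ball of initial errors to $O(v_{\max}^{n^2/(n^2+1)})$.
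\end{abstract}

\section{Introduction}
Estimating the velocity of a manipulator from its encoders is difficult mainly because the Coriolis and centrifugal forces are quadratic in the unknown. The usual remedy is to dominate them with a gain proportional to the largest expected speed, as in the full-order observer of \cite{NT} and the reduced-order observer of Cristofaro and De Luca \cite{CD}. The latter authors also suggest lowering the gain by a nonlinear injection function, and they handle unknown speeds by switching the gain.

The literature offers two main ways of dispensing with a speed bound. The first eliminates the quadratic terms, or makes them triangular, by a change of variables \cite{Bes,VOSS}. Elimination is restrictive: with two degrees of freedom it requires the inertia metric to have constant curvature \cite{CM}, which excludes the usual two-link arm. The second applies to general systems, but relies on additional states and state-dependent gains \cite{AOV,SAK}; the observer of \cite{AOV} has dimension $3n+1$. Coordinate-free observers are also available. They converge locally \cite{AR} or are designed for conservative motions \cite{Bon}.

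The observer of \cite{CD} is not coordinate-free, so each choice of generalized coordinates turns it into a different estimator. We ask: \emph{is its speed bound really necessary, and does the answer depend on the coordinates?} For manipulators with revolute joints we obtain the following.
\begin{itemize}
\item In joint coordinates, the bound is necessary for a two-link arm with nonconstant $M_{11}$, whatever the injection function (Theorem~\ref{th:arm}).
\item For every two-joint manipulator, isothermal coordinates remove the bound. Convergence is almost global, and becomes global with one more state. For serial arms any positive gain works (Theorems~\ref{th:iso} and~\ref{th:glob}).
\item For an open dense set of inertia matrices with $n\ge3$, the bound is necessary in all smooth coordinates (Theorem~\ref{th:gen}).
\item For every $n$, coordinates chosen as a function of the bound make the gain needed on a given ball of initial errors sublinear (Theorem~\ref{th:corr}).
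\end{itemize}
To our knowledge, these are the first lower bounds on the gain of this observer, and the first fixed-gain reduced-order design without a speed bound that covers all revolute two-joint manipulators under arbitrary torques.

Section~\ref{s:setup} introduces the model and the observer. Section~\ref{s:nec} identifies the mechanism of instability. Sections~\ref{s:two} and~\ref{s:more} treat two joints and more joints, respectively. Section~\ref{s:ex} works out the arm considered in \cite{CD}, and Section~\ref{s:end} discusses the limits of the results.

\section{Manipulator and observer setup}\label{s:setup}
The manipulator has $n\ge2$ joints and obeys
\begin{equation}\label{plant}
M(q)\ddot q+C(q,\dot q)\dot q+F\dot q+g(q)=\tau,\qquad y=q\in\R^n .
\end{equation}
The velocity to be estimated is $x_2=\dot q$. The following assumption holds throughout.

\begin{ass}\label{ass}
The matrix $M$ is smooth, symmetric, positive definite and $2\pi$-periodic in each $q_i$. The matrix $C$ is given by the Christoffel symbols of $M$, $F=F^T\succeq0$ is constant, and $g$ is continuous. The model, the torque and the unwrapped angles $y$ are known exactly.
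\end{ass}

A \emph{motion} is any $C^2$ curve $q:[0,\infty)\to\R^n$, with the torque that produces it. For constant vectors $u,v$, let $\partial_u$ be the derivative along $u$ and set $\Gamma_u=M^{-1}C(q,u)$. Then
\begin{equation}\label{LC}
\Gamma_uv=\Gamma_vu,\qquad \partial_uM=M\Gamma_u+\Gamma_u^TM .
\end{equation}
The curvature is $R_{uv}=\partial_u\Gamma_v-\partial_v\Gamma_u+[\Gamma_u,\Gamma_v]$, where brackets denote commutators, and $MR_{uv}$ is skew symmetric.

A \emph{chart} is a smooth diffeomorphism $\Phi$ of $\R^n$. Its Jacobian is denoted by $J$. With $S_u=\Gamma_u-J^{-1}\partial_uJ$, which also satisfies $S_uv=S_vu$, the model reads
\[
\tfrac{d}{dt}(Jx_2)=JM^{-1}(\tau-g-Fx_2)-JS_{x_2}x_2 .
\]
The observer of \cite{CD}, applied in the coordinates $\Phi(q)$ with a $C^1$ gain function $k$, is therefore
\begin{equation}\label{obs}
\begin{aligned}
\dot z&=JM^{-1}(\tau-g)-JS_{\hat x_2}\hat x_2-JL\hat x_2,\\
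\hat x_2&=J^{-1}(z+k(y)),\qquad L:=M^{-1}F+J^{-1}\frac{\partial k}{\partial y}.
\end{aligned}
\end{equation}
The original observer is the case $\Phi(q)=q$. We measure the size of the gain by $\|L\|$. The error $\vep=x_2-\hat x_2$ satisfies $S_{x_2}x_2-S_{\hat x_2}\hat x_2=2S_{x_2}\vep-S_\vep\vep$, and hence
\begin{equation}\label{err}
\dot\vep=\big(J^{-1}\dot J-2\Gamma_{x_2}-L\big)\vep+S_\vep\vep .
\end{equation}

\section{When a speed bound is necessary}\label{s:nec}
\subsection{Fast periodic motions}
At high speed, the linear part of (\ref{err}) is dominated by
\begin{equation}\label{transp}
\dot\psi=\big(J^{-1}\dot J-2\Gamma_{\dot q}\big)\psi .
\end{equation}
The transition matrix of (\ref{transp}) depends on the path of $q$ and not on its timing. The transition matrices of piecewise smooth loops at a fixed base point form a group $\mathcal H$. Let us call the chart \emph{expansive} if some element of $\mathcal H$ has spectral radius larger than one.

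Suppose first that the chart is expansive. Parametrize such a loop by a smooth periodic function $c(s)$ with $\|c'\|\le1$, stopping at the corners, and take the motion $q(t)=c(v_{\max}t)$. In the time $s$, the linearization of (\ref{err}) is (\ref{transp}) perturbed by $-L/v_{\max}$. By continuous dependence, there is $\sigma>0$ such that a Floquet multiplier stays outside the unit circle whenever $\|L\|<\sigma v_{\max}$ on the loop. The solution $\vep=0$ of (\ref{err}) is then unstable, by the theorem on instability in the first approximation.

Suppose now that the chart is not expansive. Rewrite the model in that chart, so that (\ref{transp}) becomes $\dot\psi=-2\Gamma_{\dot q}\psi$. The group $\mathcal H$ acts irreducibly on the quotient of $\R^n$ by a maximal proper invariant subspace, with traces bounded by $n$.

Burnside's classical argument shows that this action is bounded. The matrix algebra it spans is simple, by Wedderburn's theorem. The kernel of the form $\tr(XY)$ on this algebra is an ideal not containing $I$, so it is zero. If $Y_1,\dots,Y_d$ is a basis made of group elements, the linear map $X\mapsto(\tr XY_i)_i$ is thus injective, and it is bounded on the group.

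A bounded group preserves an inner product. Pulling it back from the quotient gives a nonzero $\mathcal H$-invariant form $P\succeq0$ at the base point. Extend $P$ to $\R^n$ by keeping $\psi^TP\psi$ constant along solutions of (\ref{transp}). The extension is independent of the path by invariance, and transport along segments shows that it is smooth. Differentiating gives
\begin{equation}\label{P}
\partial_uP=2\big(P\Gamma_u+\Gamma_u^TP\big),
\end{equation}
and the identity $\partial_u\partial_vP=\partial_v\partial_uP$ then gives
\begin{equation}\label{K}
PK_{uv}+K_{uv}^TP=0,\qquad K_{uv}:=R_{uv}+[\Gamma_u,\Gamma_v].
\end{equation}
We have proved the following alternative.

\begin{prop}\label{alt}
Let Assumption~\ref{ass} hold and fix a chart.

(a) If it is expansive, there are a loop and a number $\sigma>0$, independent of $k$ and $v_{\max}$, with the following property. If $\|L\|<\sigma v_{\max}$ on the loop, then $\vep=0$ is unstable along a periodic motion with $\|\dot q\|\le v_{\max}$. In particular, no gain function gives stability along all motions.

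(b) Otherwise, for the model written in that chart, (\ref{P}) and (\ref{K}) have a smooth, nowhere zero solution $P\succeq0$.
\end{prop}

\subsection{The two-link arm in joint coordinates}
For a serial arm with two revolute joints, $M$ depends only on $q_2$ and $M_{22}$ is constant. Suppose that $M_{11}$ is not constant. Let a prime denote $d/dq_2$, and let the indices $1,2$ stand for the coordinate directions. Then
\[
\Gamma_1=\frac{M_{11}'}{2}M^{-1}\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
\tr\Gamma_1^2=-2\Delta,\qquad \Delta:=\frac{(M_{11}')^2}{4\det M}.
\]
Consider a point where $\Delta$ is maximal. There $\Gamma_1\ne0$, so every $X$ with $MX$ skew symmetric is a multiple of $\Gamma_1$. This applies to $R_{12}=-\Gamma_1'+[\Gamma_1,\Gamma_2]$, and $\tr(\Gamma_1R_{12})=\Delta'=0$ forces $R_{12}=0$. By (\ref{LC}) it also applies to $\Gamma_2-\frac12M^{-1}M'$. Hence
\[
K_{12}=\tfrac12[\Gamma_1,M^{-1}M'] .
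\]
The matrix $M^{-1}M'$ is not scalar, because $M_{11}'\neq0=M_{22}'$. In an $M$-orthonormal basis, $K_{12}$ is the commutator of a nonzero skew matrix and a nonscalar symmetric one. It is therefore symmetric, traceless and nonzero, and it has a basis of real eigenvectors with nonzero eigenvalues. Equation (\ref{K}) gives $u^TPu=0$ for both eigenvectors $u$, so $P\succeq0$ must vanish. This rules out case (b) and proves the next result.

\begin{thm}\label{th:arm}
Let Assumption~\ref{ass} hold with $n=2$, $M=M(q_2)$, $M_{22}$ constant and $M_{11}$ nonconstant. Then the joint coordinates are expansive. Consequently there is $\sigma>0$ such that, for every gain function, stability of $\vep=0$ in these coordinates along all motions with $\|\dot q\|\le v_{\max}$ requires $\sup\|L\|\ge\sigma v_{\max}$.
\end{thm}

\begin{rem}
The linear dependence on $v_{\max}$ in the tuning rule of \cite{CD} is thus sharp for these arms. The nonlinear gain functions suggested in \cite[Section~3.2]{CD} can improve only the constant.
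\end{rem}

\section{Removing the bound for two joints}\label{s:two}
\subsection{Isothermal coordinates}
Let $n=2$. By the uniformization theorem, every smooth metric on a two-torus is conformal to a flat one \cite{Jost}. Hence there is a chart $\zeta:\R^2\to\mathbb C$, whose Jacobian is a periodic complex row vector $J$, such that
\[
u^TMu=m\,|Ju|^2
\]
with $m$ smooth, positive and periodic. Put $w=\dot\zeta=Jx_2$. The inertial term of Lagrange's equation is $\frac{d}{dt}(mw)-(\partial_{\bar\zeta}m)|w|^2=m\dot w+(\partial_\zeta m)w^2$. The model is therefore a complex Riccati equation,
\begin{equation}\label{ric}
\dot w=-\gamma w^2+JM^{-1}(\tau-g-Fx_2),\qquad \gamma:=\partial_\zeta\log m .
\end{equation}

The friction term has the form $JM^{-1}Fx_2=\alpha w+\beta\bar w$, with $\alpha,\beta$ smooth and periodic. We use the gain function to cancel the part in $\bar w$. Choose $\phi$ with $\partial_{\bar\zeta}\phi=-\beta$: a multiple of $\bar\zeta$ accounts for the mean of $\beta$, and a Fourier series for the rest. Set
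\begin{equation}\label{gain}
k=k_0\zeta+\phi,\qquad k_0\in\R .
\end{equation}
Then $JLu=\ell Ju$ for all $u\in\R^2$, where $\ell=k_0+\alpha+\partial_\zeta\phi$. Since $\ell-k_0$ is periodic,
\begin{equation}\label{lam}
\re\ell\ge\lambda:=k_0-k_F
\end{equation}
for a constant $k_F\ge0$ that depends only on $M$ and $F$. If $F=0$ we take $k_F=0$.

When $M=M(q_2)$, as for every serial arm, completing the square makes all this explicit:
\begin{equation}\label{expl}
\zeta=q_1+\int_0^{q_2}\!\mu,\quad \mu=\frac{M_{12}+i\sqrt{\det M}}{M_{11}},\quad m=M_{11},\quad \gamma=\frac{-iM_{11}'}{2\sqrt{\det M}} .
\end{equation}
Writing $JM^{-1}F=(f_1,f_2)$, we can take $\phi=\int_0^{q_2}(\mu f_1-f_2)$, which gives $\ell=k_0+f_1$. The real part of $J=(1,\mu)$ is the first row of $M$ divided by $M_{11}$. Thus $\re f_1=F_{11}/M_{11}\ge0$, and again we take $k_F=0$.

\subsection{Fixed gain}
With these choices and $\hat w=J\hat x_2$, the observer (\ref{obs}) is
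\begin{equation}\label{obs2}
\dot z=-\gamma\hat w^2-\ell\hat w+JM^{-1}(\tau-g),\qquad \hat w=z+k(y).
\end{equation}
The error $e=w-\hat w=J\vep$ obeys the Bernoulli equation
\[
\dot e=ae+\gamma e^2,\qquad a:=-2\gamma w-\ell,
\]
whose solution is
\begin{equation}\label{sol}
e(t)=\frac{E(t)e(0)}{1-\Lambda(t)e(0)},\qquad E(t)=\exp\int_0^ta,\qquad \Lambda(t)=\int_0^t\gamma E .
\end{equation}
The velocity enters $\re a$ only through a total derivative:
\begin{equation}\label{rea}
\re a=-\dot m/m-\re\ell .
\end{equation}
Let $\lambda>0$ and write $m(t)$ for $m(q(t))$. By (\ref{rea}), along every motion,
\[
m(t)|E(t)|\le m(0)\exp(-\lambda t),\qquad
\int_0^\infty|\dot\Lambda|\le\frac{c_*m(0)}{\lambda},\qquad c_*:=\max\frac{|\gamma|}{m}.
\]
So $\Lambda([0,\infty])$ is a compact curve of finite length, and it has zero area. Unless $1/e(0)$ lies on this curve, the denominator in (\ref{sol}) stays away from zero. It is at least $1-c_*m(0)|e(0)|/\lambda$ in modulus.

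We collect these facts using the norm $\|\vep\|_*=m|e|=(m\,\vep^TM\vep)^{1/2}$, which is equivalent to $\|\vep\|$ uniformly in $q$.

\begin{thm}\label{th:iso}
Let Assumption~\ref{ass} hold with $n=2$, and use the observer (\ref{obs2}) with the gain (\ref{gain}) and $k_0>k_F$. Here $k_F=0$ if $F=0$ or $M=M(q_2)$. The following holds along every motion, with bounded or unbounded speed.

(a) If $\theta:=c_*\|\vep(0)\|_*/\lambda<1$, then $\|\vep(t)\|_*\le(1-\theta)^{-1}\|\vep(0)\|_*\exp(-\lambda t)$.

(b) For every $\vep(0)$ outside a set of measure zero, which depends on the motion, the solution exists for all $t\ge0$ and $\|\vep(t)\|=O(\exp(-\lambda t))$.
\end{thm}

\subsection{A virtual joint}
The exceptional set cannot be ignored, since (\ref{sol}) escapes in finite time when $1/e(0)=\Lambda(t)$ for some $t$. To remove it, we use Poincar\'e's extension of M\"obius maps from the plane to the upper half-space \cite{Bea}. Add a real state $h>0$ and set
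\begin{equation}\label{obs3}
\begin{aligned}
\dot z&=-\gamma\hat w^2+\bar\gamma h^2-\ell\hat w+JM^{-1}(\tau-g),\qquad \hat w=z+k(y),\\
\dot h&=-\re(2\gamma\hat w+\ell)\,h .
\end{aligned}
\end{equation}
One may read $h$ as the estimated speed of a fictitious third joint, which has inertia $m$ and never moves. The second equation preserves the sign of $h$, and
\[
\dot e=ae+\gamma e^2-\bar\gamma h^2,\qquad \dot h=\re(a+2\gamma e)\,h .
\]
It follows that
\begin{align*}
\tfrac{d}{dt}(|e|^2+h^2)&=2(\re a)(|e|^2+h^2)+(2|e|^2-2h^2+4h^2)\re(\gamma e)\\
&=2\re(a+\gamma e)\,(|e|^2+h^2).
\end{align*}
Consider now
\[
W=m\,\frac{|e|^2+h^2}{h}=\frac{\vep^TM\vep}{h}+mh .
\]
The terms in $\gamma e$ cancel in $\dot W/W$, and (\ref{rea}) leaves the exact identity
\[
\dot W=-(\re\ell)\,W .
\]
Since $W\ge2m|e|$ and $W\ge mh$, finite escape is impossible, and we obtain global convergence.

\begin{thm}\label{th:glob}
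Under the assumptions of Theorem~\ref{th:iso}, for every motion, every $z(0)$ and every $h(0)>0$, the solution of (\ref{obs3}) exists for all $t\ge0$ and satisfies
\[
\max\{2\|\vep(t)\|_*,\ m(t)h(t)\}\le W(0)\exp(-\lambda t).
\]
\end{thm}

\begin{rem}
Suppose that an unknown torque $d$ acts on the robot, with a known bound $m|JM^{-1}d|\le d_0$. Adding $d_0/m$ to $\dot h$ gives
\[
\dot W\le-\lambda W+d_0\big(1+2|e|/h-|e|^2/h^2\big)\le-\lambda W+2d_0 .
\]
Hence $\limsup\|\vep\|_*\le d_0/\lambda$, again for all initial estimates and all speeds.
\end{rem}

\section{Manipulators with more joints}\label{s:more}
\subsection{A generic obstruction}
We show that for $n\ge3$ a typical inertia matrix has only expansive charts. The method is to count Taylor coefficients, as Amari and Armstrong, and independently Bryant, did for Hessian metrics \cite{AA}. Hessian metrics are a special case here, since they solve (\ref{P}) with $P=M^2$. We have to bound the size of the whole solution set of (\ref{P}).

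\emph{Equations for $M$.} Suppose that a chart is not expansive. Write the model in it and let $A=M^{-1}P$, with $P$ from Proposition~\ref{alt}. Multiplying (\ref{K}) by $M^{-1}$, and then taking the trace, gives
\begin{align}
[A,R_{uv}]&=-A[\Gamma_u,\Gamma_v]-M^{-1}[\Gamma_u,\Gamma_v]^TP,\label{E2}\\
\tr\big(A[\Gamma_u,\Gamma_v]\big)&=0 .\label{E1}
\end{align}
One of three cases occurs.
\begin{itemize}
\item[(i)] $A=\rho I$ everywhere. Then (\ref{LC}) and (\ref{P}) give $\partial_u(\rho M)=2\rho\,\partial_uM$, so $M$ is a scalar function times a constant matrix. Let $p$ be any point.
\item[(ii)] $[A,\Gamma_u]=0$ everywhere for all $u$, and $A$ is not scalar at some point $p$.
\item[(iii)] $[A,\Gamma_u]\ne0$ at some point $p$, for some $u$.
\end{itemize}
In cases (ii) and (iii) we use (\ref{E2}) together with one first-order equation, namely $[A,\Gamma_u]=0$ in case (ii) and (\ref{E1}) in case (iii).

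Let $M^{(s)}$ be the homogeneous Taylor term of degree $s$ of $M$ at $p$. By (\ref{P}), applied in the radial direction, the Taylor terms of $P$ up to degree $s$ are rational functions of $P(p),M^{(0)},\dots,M^{(s)}$. For $s\ge2$, take the terms of degree $s-2$ in (\ref{E2}) and of degree $s-1$ in the first-order equation. Given $P(p),M^{(0)},\dots,M^{(s-1)}$, they form an affine system for $M^{(s)}$. The difference $H$ of two solutions satisfies
\begin{equation}\label{lin}
[A,\partial_u\Gamma^H_v-\partial_v\Gamma^H_u]=0,\qquad
\begin{cases}[A,\Gamma^H_u]=0&\text{in (ii)},\\
\tr\big(A[\Gamma^H_u,\Gamma_v]+A[\Gamma_u,\Gamma^H_v]\big)=0&\text{in (iii)}.\end{cases}
\end{equation}
Here $A$, $\Gamma$ and $M^{-1}$ are frozen at $p$, and $\Gamma^H$ is the Christoffel expression with the derivatives of $H$ in place of those of $M$.

\emph{The symbol.} We claim that the symbol of (\ref{lin}) has a kernel of dimension at most $n-1$ in some direction $\xi$. After a linear change of variables, $M(p)=I$ and $A$ is symmetric and not scalar. The symbol is obtained by replacing $\partial_u$ with $\xi^Tu$, so that
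\[
2\Gamma^H_u=(\xi^Tu)H+Hu\,\xi^T-\xi(Hu)^T .
\]
Let $\xi$ be a unit vector that is not an eigenvector of $A$. For $u=\xi$ and $v\perp\xi$, the first equation in (\ref{lin}) says that $A$ commutes with $Hv\,\xi^T-\xi(Hv)^T$. If this skew matrix were nonzero, $A$ would preserve its two-dimensional range and be scalar on it, making $\xi$ an eigenvector. Thus $Hv$ is parallel to $\xi$ for all $v\perp\xi$. This means that, for some $\nu\in\R^n$,
\[
H=\nu\xi^T+\xi\nu^T,\qquad \Gamma^H_u=(\xi^Tu)\,\nu\xi^T .
\]
In case (ii), the equation $[A,\nu\xi^T]=0$ now gives $\nu=0$.

In case (iii), we get $\xi^T[\Gamma_v,A]\nu=0$ for all $v\perp\xi$. Suppose that $\xi^T[\Gamma_v,A]$ vanished for every orthogonal pair $(\xi,v)$. For each $x$, the linear map $v\mapsto[\Gamma_v,A]x$ would preserve every line, and so be scalar. Hence $[\Gamma_v,A]=v\omega^T$ for a fixed vector $\omega$. Taking traces gives $\omega=0$, contrary to (iii). Some pair therefore imposes a nontrivial condition on $\nu$, and after a small rotation of the pair, $\xi$ is not an eigenvector. The claim follows.

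\emph{The count.} Take $\xi^T(q-p)$ as the last variable and differentiate the first-order equation in (\ref{lin}) along it. The system then determines $\partial_n^2H$, modulo the kernel of the symbol, from the other second derivatives of $H$. By recursion on the powers of the last variable, $H$ is determined by its projection on that kernel and by its terms of degree at most one in that variable. So $M^{(s)}$ ranges over an affine space of dimension at most
\[
(n-1)\binom{s+n-1}{n-1}+O(s^{n-2}),
\]
with a constant depending only on $n$.

Summing over $s\le r$, the Taylor polynomial of degree $r$ of $M$ at $p$ lies in a fixed semialgebraic set of dimension at most $(n-1)r^n/n!+O(r^{n-1})$. This is also true in case (i). Returning to joint coordinates involves the Taylor polynomial of degree $r+1$ of the chart, which adds $n\,r^n/n!+O(r^{n-1})$ parameters. At some point, the Taylor polynomial of the original inertia matrix therefore lies in a fixed semialgebraic set $\Sigma_r$ of codimension at least
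\[
\Big(\frac{n(n+1)}2-(2n-1)\Big)\frac{r^n}{n!}-O(r^{n-1})=\frac{(n-1)(n-2)}{2}\,\frac{r^n}{n!}-O(r^{n-1}).
\]
For $n\ge3$ and $r$ large, this exceeds $n$. The closure of $\Sigma_r$ has the same dimension and is a finite union of submanifolds \cite{BCR}. By Thom's jet transversality theorem \cite{GG}, the matrices $M$ whose Taylor polynomials avoid this closure at every point are dense. They form an open set, because the torus is compact. This establishes the following result.

\begin{thm}\label{th:gen}
Let $n\ge3$. Among the inertia matrices allowed by Assumption~\ref{ass}, there is a $C^\infty$-open and dense set for which every chart is expansive. For these matrices, no choice of chart, gain function and friction makes $\vep=0$ stable for (\ref{obs}) along all periodic motions.
\end{thm}

\subsection{Corrugated coordinates}
The slope $\sigma$ in Proposition~\ref{alt} depends on the chart. We now show, for any $n\ge2$, that no positive slope is common to all charts. We superpose small ripples on separated scales, in the manner of Nash \cite{Nash}. Their commutators cancel the harmful part of (\ref{transp}) up to a small error.

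\emph{The term to be cancelled.} Let $\tilde M=(\det M)^{1/n}M$, with Christoffel matrices $\tilde\Gamma_u$. By (\ref{LC}), $\tr\Gamma_u=\frac12\partial_u\log\det M$. Since $\det\tilde M=(\det M)^2$, the matrix $T_u=2\Gamma_u-\tilde\Gamma_u$ is traceless. It also satisfies $T_uv=T_vu$.

Let $\mathbf e_i$ be the standard basis and $N=n^2$. List the vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_l$, $i<l$, as $\xi_1,\dots,\xi_N$. There are smooth periodic vector functions $b_j$ such that
\begin{equation}\label{shear}
T_u=\sum_{j=1}^N(\xi_j^Tu)\,b_j\xi_j^T,\qquad \xi_j^Tb_j=0 .
\end{equation}
This is the quadratic case of Anders\'en's decomposition into shears \cite{And}. To check it, for $i<l$ write $T_{\mathbf e_i}\mathbf e_l=b^+-b^-$ with $b^\pm\perp\mathbf e_i\pm\mathbf e_l$, using a fixed linear rule. This is possible because two distinct hyperplanes span $\R^n$. Subtracting the corresponding terms leaves an expression $\sum_iu_i\,d_i\mathbf e_i^T$, and its zero trace gives $\mathbf e_i^Td_i=0$.

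\emph{The chart.} For small $\delta>0$, put $a_j=\delta^j$, $s_j=\xi_j^Ty/a_j^2$, $\nu_j=\xi_j/\|\xi_j\|^2$, and
\begin{equation}\label{chart}
\Phi_\delta(y)=y+\sum_{j=1}^Na_j^3\big(\nu_j\sin s_j-b_j(y)\cos s_j\big).
\end{equation}
Below, the constants in $O(\cdot)$ depend only on $M$ and $F$. The Jacobian of the $j$-th summand is
\[
D_j=a_jZ_j-a_j^3\cos s_j\,\frac{\partial b_j}{\partial y},\qquad Z_j=(\nu_j\cos s_j+b_j\sin s_j)\,\xi_j^T .
\]
Thus $J=I+O(\delta)$, so $\Phi_\delta$ is a chart, and $S_u=O(\delta^{-N}\|u\|)$. Let $Z_j'=\partial Z_j/\partial s_j$. From $\xi_j^T\nu_j=1$ and $\xi_j^Tb_j=0$ we get, for every value of the phase,
\begin{equation}\label{comm}
[Z_j',Z_j]=b_j\xi_j^T .
\end{equation}

\emph{Removing the scales one at a time.} Starting from $J_0=I$, define
\[
J_j=J_{j-1}+D_j,\quad B_j=J_{j-1}^{-1}D_j,\quad G_j=I+B_j,\quad \Omega_j=J_j^{-1}\dot J_j .
\]
Then $J_j=J_{j-1}G_j$, $\Omega_0=0$ and $\Omega_j=O(\|x_2\|/a_j)$. Moreover,
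\begin{align*}
B_j&=a_j\big(Z_j+O(\delta)\big),\\
\dot B_j&=J_{j-1}^{-1}\dot D_j-\Omega_{j-1}B_j=a_j^{-1}\big((\xi_j^Tx_2)Z_j'+O(\delta\|x_2\|)\big).
\end{align*}
Consider a system $\dot\psi=(\Omega_j+X)\psi$ with $X=O(\|x_2\|)$. Since $\Omega_j=G_j^{-1}\Omega_{j-1}G_j+G_j^{-1}\dot G_j$, the vector $G_j^{-1}\psi$ obeys a linear system with matrix
\[
G_j^{-2}\Omega_{j-1}G_j^2+G_j^{-2}[\dot B_j,B_j]+G_j^{-1}XG_j .
\]
By (\ref{comm}) and $a_j/a_{j-1}=\delta$, this matrix equals
\[
\Omega_{j-1}+(\xi_j^Tx_2)\,b_j\xi_j^T+X+O(\delta\|x_2\|).
\]
Apply this step for $j=N,\dots,1$, starting from $X=-2\Gamma_{x_2}$. By (\ref{shear}), the added terms sum to $T_{x_2}$, so the final matrix is $-\tilde\Gamma_{x_2}+O(\delta\|x_2\|)$.

\emph{Stability.} Take $k=k_0\Phi_\delta$, so that $L=k_0I+M^{-1}F$. Let $\chi=(G_N\cdots G_1)^{-1}\vep$, noting that $G_N\cdots G_1=I+O(\delta)$. Equation (\ref{err}) becomes
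\[
\dot\chi=-\big(\tilde\Gamma_{x_2}+k_0I+M^{-1}F+O(\delta(1+\|x_2\|))\big)\chi+O(\delta^{-N}\|\chi\|^2).
\]
Let $V=\chi^T\tilde M\chi$. The term $\tilde\Gamma_{x_2}$ cancels in $\dot V$ by (\ref{LC}) for $\tilde M$, and $\tilde MM^{-1}F\succeq0$. For $\|x_2\|\le v_{\max}$ there are thus constants $c_1,c_2$, depending only on $M$ and $F$, with $c_2^{-1}\|\vep\|\le\sqrt V\le c_2\|\vep\|$ and
\[
\dot V\le-2\big(k_0-c_1\delta(1+v_{\max})-c_1\delta^{-N}\sqrt V\big)V .
\]
If $k_0\ge2c_1\big(\delta(1+v_{\max})+c_2\delta^{-N}\eta\big)$, then $\dot V\le-k_0V$ on the set $\sqrt V\le c_2\eta$, which is therefore invariant. We arrive at the last result.

\begin{thm}\label{th:corr}
Let Assumption~\ref{ass} hold. There are $c,\delta_0>0$, depending only on $M$ and $F$, with the following property. Let $0<\delta\le\delta_0$ and $\eta,v_{\max}>0$, and use (\ref{obs}) with the chart (\ref{chart}) and $k=k_0\Phi_\delta$, where
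\[
k_0\ge c\big(\delta(1+v_{\max})+\delta^{-n^2}\eta\big).
\]
Then $\|\vep(t)\|\le c\,\|\vep(0)\|\exp(-k_0t/2)$ for every motion with $\|\dot q\|\le v_{\max}$ and every $\|\vep(0)\|\le\eta$. In particular, for fixed $\eta$ and large $v_{\max}$, the choice $\delta=v_{\max}^{-1/(n^2+1)}$ allows
\[
k_0=O\big(v_{\max}^{\,n^2/(n^2+1)}\big).
\]
\end{thm}

\begin{rem}
Given any $k_0>0$ and any $v_{\max}$, one can choose first $\delta$ and then $\eta$ to satisfy the condition. Local exponential stability is thus achievable with any positive gain up to any prescribed speed.
\end{rem}

\section{Example}\label{s:ex}
The arm simulated in \cite{CD} consists of two thin rods, with masses $10$ and $20$ kg and lengths $1$ and $1.5$ m. Its inertia is
\[
M_{11}=\tfrac{115}{3}+30\cos q_2,\qquad M_{12}=15+15\cos q_2,\qquad M_{22}=15 .
\]
By Theorem~\ref{th:arm}, every fixed gain function in joint coordinates is unstable along some periodic motion. The isothermal design (\ref{expl}) uses
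\[
\mu=\frac{9(1+\cos q_2)+3i\sqrt{14-9\cos^2q_2}}{23+18\cos q_2},\qquad
\gamma=\frac{3i\sin q_2}{\sqrt{14-9\cos^2q_2}} .
\]
Here $\det M\ge125$, $m\ge25/3$ and $\lambda_{\min}(M)\ge\det M/(m+15)$, which gives $\|\vep\|_*\ge6.6\|\vep\|$.

Take the initial data of \cite{CD}, namely $q_2(0)=\pi/10$, $\dot q(0)=(-0.5,1)$ and $\hat x_2(0)=0$, and let $h(0)=0.2$. Then $W(0)<26$, and Theorem~\ref{th:glob} yields
\[
\|\vep(t)\|\le2\exp(-k_0t)\ \ \text{rad/s}
\]
for every $k_0>0$ and every motion. This covers the three control laws tested in \cite{CD}, with no switching.

\section{Conclusions and discussion}\label{s:end}
The speed bound of the observer in \cite{CD} reflects a real instability, whose presence depends on the coordinates. With two revolute joints it can always be removed. With more joints it generically cannot, but coordinates adapted to the bound always make the required gain sublinear.

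Some limits should be kept in mind. The negative results concern the structure (\ref{obs}), and the destabilizing motions may need torques of order $v_{\max}^2$. Theorem~\ref{th:gen} is generic among periodic inertia matrices, so it does not settle the case of a particular serial arm with three or more joints. We do not know whether the exponent in Theorem~\ref{th:corr} is optimal. Finally, we make no claim about measurement noise: the factor $J^{-1}(y)$ in the estimate adds a sensitivity proportional to the speed, which is large for the chart (\ref{chart}).

\end{document}
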